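# The Price of a Continuum of Constraints in Reinforcement Learning Is Its VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a continuum of constraints adds to the cost of reinforcement learning in a semi-infinitely constrained Markov decision process (SICMDP) with an arbitrary state space. We give a reduction, **S**emi-**I**nfinitely **A**nchored **P**olicy **O**ptimization (SI-APO), that wraps any no-regret policy optimization subroutine. Suppose that the subroutine has regret $R$ without constraints, the costs have VC dimension (or pseudo-dimension) $v$, and a policy with feasibility margin $\xi$ is known. With high probability, SI-APO then satisfies all constraints in each of $K$ episodes of length $H$. Its expected regret is $\widetilde O\big((R+\sqrt{vHK})/\xi\big)$. No model is learned, and the costs need not be continuous in the constraint index. Conversely, every set system of large VC dimension $v$ yields problems that are trivial without constraints, but on which every safe learner has regret $\Omega(\min\{K,\sqrt{vK}/\xi\})$. The over-conservative bias of estimated constraints therefore cannot be removed. Up to $\sqrt H$ and logarithmic factors, however, an entire training run suffers no more of it than the evaluation of one fixed policy.

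## 1 Introduction

Reinforcement learning (RL) agents often have to respect safety or resource limits, which are usually modeled by a constrained Markov decision process (CMDP). Some limits must hold at every location of a region or for every value of an uncertain parameter. The SICMDP of Zhang et al. [2024a] captures these with one expected-cost constraint for each index $y$ in an infinite set $Y$.

Zhang et al. [2024a] also give a policy optimization method, SI-CPO. At each iteration it estimates all constraint values of the current policy and maximizes the estimate over $y$. Its sample complexity is of order $\epsilon^{-4}$. Wang et al. [2026] observe that this maximum is biased upward, so that feasible policies look infeasible. They call the effect the *over-conservative bias*, and propose SI-PDPO, which replaces the maximum by a KL-regularized measure on $Y$. Their analysis assumes exact values and Lipschitz costs, and concerns an averaged policy. They list constraint violation during training as a limitation.

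Two questions remain. **1)** Is the bias a defect of particular algorithms, or a price that every learner must pay? **2)** If it must be paid, must it be paid again for each policy visited during training? Checking one policy to accuracy $\epsilon$ against costs of dimension $v$ takes about $v/\epsilon^2$ rollouts, and a stochastic policy optimizer visits about $\epsilon^{-2}$ policies. In a large state space, no model is available to transfer information between these checks.

We show that the price is unavoidable and essentially additive. The upper bound has three ingredients. First, a penalty that telescopes for every fixed comparator forces *any* no-regret subroutine to move slowly on all time scales above a base scale. Second, averages of slowly moving policies can be evaluated jointly, by estimating differences between them. Third, a rollout of the current iterate can be simulated by playing a policy whose total variation distance from an evaluated policy is only *quadratic* in the distance moved.

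**Contributions.**

1. We reduce semi-infinitely constrained RL to unconstrained online RL, with zero violation in every episode and regret $\widetilde O((R+\sqrt{vHK})/\xi)$ (Theorem 1). Safety requires no performance guarantee on the subroutine.
2. We apply the reduction to finite policy classes and to a fully sample-based natural policy gradient (NPG) method (Corollaries 1 and 2).
3. We prove a lower bound that matches in $v$, $K$ and $\xi$ up to logarithmic factors, for every set system of sufficiently large VC dimension $v$ (Theorem 2).

### 1.1 Related Works

**Policy optimization in constrained Markov decision processes.** Zero violation in every episode has been studied for tabular CMDPs by Liu et al. [2021], Yu et al. [2024], Stradi et al. [2025] and Zuo and Stradi [2026]. These methods certify policies through a confidence set of transition kernels, and their regret is polynomial in the number of states. We borrow the rule for mixing with a safe policy from Stradi et al. [2025]. Repeating the mixture until the exploring policy is drawn follows Zuo and Stradi [2026]. Reductions of constrained or convex RL to unconstrained RL [Miryoosefi et al., 2019, Zahavy et al., 2021] pair the subroutine with a no-regret dual player and control the averaged policy.

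**Semi-infinite programming and VC classes.** Measure-valued dual updates are used by Wei et al. [2020] and Wang et al. [2026]. They need a fixed reference measure that resolves $Y$. For discontinuous costs, such as indicators of discs, a no-regret dual player need not exist, since even thresholds have infinite Littlestone dimension [Littlestone, 1988]. Smoothed online learning avoids this obstruction when a dominating measure is known [Haghtalab et al., 2021]. When it is unknown, the bounds are polynomial in the density ratio [Blanchard, 2025], which here can be exponential in $H$.

The closest results in spirit are the additive sample bounds for multi-distribution learning [Zhang et al., 2024b, Peng, 2024]. They concern finitely many distributions and give no guarantee during training. The idea that slow movement allows samples to be shared between iterates is due to Zhang et al. [2024b], who establish it for Hedge. We enforce slow movement on an arbitrary learner, using a multiscale version of the KL penalty of Schulman et al. [2017]. Our estimator is a form of multilevel Monte Carlo [Giles, 2008]. Our dual update is optimistic exponential weights [Rakhlin and Sridharan, 2013] on covers rebuilt from data, a device also used by Blanchard [2025].

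## 2 Preliminaries

### 2.1 Markov Decision Process

We consider an episodic MDP with a measurable state space, $A$ actions and horizon $H$. A state records its time step. The initial distribution and the transitions are unknown.

A policy maps histories to distributions over actions. Its *weight* $\pi(\tau)$ on a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ is the product of its $H$ action probabilities. A rollout of $\pi$ has law
$$\mathbb P^\pi(d\tau)=\pi(\tau)P(d\tau),$$
where the unknown measure $P$ does not depend on $\pi$. A *mixture* draws one of its component policies at the start of an episode. It is again a policy, and its weight is the mixture of the weights.

A *signal* $f$ is a bounded function of a history and an action. We write $f(\tau)$ for its sum along $\tau$, and $V_f^\pi=\mathbb E_\pi f(\tau)$.

### 2.2 Semi-Infinitely Constrained Markov Decision Process

We are given a reward $r$, costs $c_y$ and thresholds $u_y\in[0,1]$ for $y\in Y$. The reward and costs are nonnegative state-action functions with $r(\tau),c_y(\tau)\le1$. Noisy rewards and costs can be included in the next state. Let $g^\pi(y)=V^\pi_{c_y}-u_y$. For a policy class $\Pi$ closed under finite mixtures, such as the class of all policies, the problem is
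$$\max_{\pi\in\Pi}V_r^\pi\quad\text{s.t.}\quad g^\pi(y)\le0,\ \ \forall y\in Y.\tag{1}$$
We assume that an optimal policy $\pi^*$ exists and write $V^*=V_r^{\pi^*}$. Suprema over $Y$ are assumed measurable.

In episode $i=1,\dots,K$, the learner chooses a policy $\varpi_i$, possibly outside $\Pi$, and observes a rollout. The run is *safe* if $g^{\varpi_i}(y)\le0$ for all $i$ and $y$. The regret, which allows no cancellation between episodes, is
$$\mathrm{Reg}=\sum_{i=1}^K[V^*-V_r^{\varpi_i}]_+.$$

### 2.3 Hellinger Distance and Covering Numbers

Let $D^2(\pi,\pi')=\int(\sqrt{\pi}-\sqrt{\pi'})^2dP$. The function $D$ satisfies the triangle inequality, $D^2$ is jointly convex, and $D^2\le\min\{\mathrm{KL},2\,\mathrm{TV}\}$. Since $\pi\le2\pi'+2(\sqrt\pi-\sqrt{\pi'})^2$, every $[0,1]$-valued function $f$ satisfies
$$\mathbb E_\pi f\le2\,\mathbb E_{\pi'}f+2D^2(\pi,\pi').\tag{2}$$

A *difference sample* for $(\pi,\pi')$ is a rollout $\tau$ of $\frac12(\pi+\pi')$, together with
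$$W=2\,\frac{\pi(\tau)-\pi'(\tau)}{\pi(\tau)+\pi'(\tau)}\in[-2,2].$$
It satisfies
$$\mathbb E[Wc_y(\tau)]=V^\pi_{c_y}-V^{\pi'}_{c_y},\qquad \mathbb EW^2=2\int\frac{(\pi-\pi')^2}{\pi+\pi'}dP\le4D^2(\pi,\pi').\tag{3}$$

**Assumption 1 (Dimension).** A number $d\ge1$ is known with the following property. For every finitely supported distribution $Q$ on trajectories, at most $e^d$ of the functions $c_y(\tau)$ cover the family in $L^1(Q)$ at radius $\varepsilon=\sqrt{d/K}$.

A class of $[0,1]$-valued functions of pseudo-dimension $v$ has $L^1$ packing numbers at most $e(v+1)(2e/\rho)^v$ at scale $\rho$ [Haussler, 1995]. Applying this to the one-step costs with $\rho=\varepsilon/H$ gives $d=O(v\log(2HK))$. For indicators, the pseudo-dimension is the VC dimension. If $Y\subset[0,1]^m$ and the one-step costs are $L$-Lipschitz in $y$ for the sup norm, then $d=O(m\log(2+LHK))$. The thresholds $u_y$ are arbitrary in both cases.

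## 3 Semi-Infinitely Anchored Policy Optimization

Fix $\delta\in(0,1)$, and put
$$\iota=\log(10AHK/\delta),\qquad\vartheta=1/(AHK).$$
The letter $C$ denotes universal constants, and $\widetilde O$ hides powers of $\iota$. We assume $dH\le K$. Otherwise, always playing the safe policy below meets our bounds.

### 3.1 The Lagrangian Formulation

**Assumption 2 (Slater's condition).** The learner knows $\xi\in(0,1]$ and a policy $\pi_{\rm sl}\in\Pi$ with $g^{\pi_{\rm sl}}(y)\le-\xi$ for all $y\in Y$.

Adjoin an index $\circ$ with $c_\circ=0$ and $u_\circ=0$, and let $\bar Y=Y\cup\{\circ\}$. Our multipliers are probability measures $\Lambda$ on $\bar Y$. The violation of a policy is
$$G(\pi)=\sup_{y\in\bar Y}g^\pi(y)=\sup_\Lambda\langle\Lambda,g^\pi\rangle\ge0 .$$
We use the Lagrangian $\langle\Lambda,g^\pi\rangle-\frac\xi2V_r^\pi$, and measure progress by
$$\Phi(\pi)=G(\pi)+\xi[V^*-V_r^\pi]_+ .$$

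**Lemma 1.** *Every $\pi\in\Pi$ satisfies $\Phi(\pi)\le2G(\pi)+\xi(V^*-V_r^\pi)$.*

The primal variable is handled by a subroutine for unconstrained online RL. In round $t$, it announces $\pi_t\in\Pi$, is shown a loss signal $\ell_t$, and then receives $k\ge1$ fresh rollouts of $\pi_t$.

We call $\ell_t$ *admissible* if $|\ell_t|\le1$ at each step and $\ell_t$ lies in the absolute convex hull of $r$, the costs $c_y$, and the signals $\log(\pi(a\mid\cdot)+\vartheta)$. Here $\pi$ ranges over $\pi_{\rm sl}$ and the policies announced so far. If those policies are Markov, admissible losses are ordinary state-action losses.

**Assumption 3 (No-regret subroutine).** Fix any number of rounds up to $2K$. For admissible losses that may depend on the past and on $\pi_t$,
$$\mathbb E\sum_t\big(V^{\pi_t}_{\ell_t}-V^{\pi^*}_{\ell_t}\big)\le R .$$

### 3.2 The Anchored Regularizer

Let $n=\lceil\sqrt{dK/H}\rceil$, so that $n\le K$ and $n\varepsilon\le2d$. Let $J\ge1$ be the smallest integer with $T:=2^Jn\ge K$. Then $T\le2K$. We set $\pi_t=\pi_{\rm sl}$ for $t\le n$ and run the subroutine in rounds $n+1,\dots,T$.

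For each level $0\le l<J$, partition $\{1,\dots,T\}$ into consecutive blocks of length $2^ln$. Let $\pi_I$ be the uniform mixture of the policies in block $I$. For $t>n$, let $L(t)$ be the largest $l$ with $2^ln<t$. For $l\le L(t)$, let $I_l(t)$ be the last level-$l$ block that ends before $t$. We call
$$\alpha_t^l=\pi_{I_l(t)}$$
the level-$l$ *anchor*.

With $\phi_t=\log(\pi_t(a\mid\cdot)+\vartheta)$, define the regularizer and the movement by
$$\chi_t=\sum_{l=0}^{L(t)}2^{-l}\Big(\phi_t-\frac1{2^ln}\sum_{j\in I_l(t)}\phi_j\Big),\qquad p_t=\sum_{l=0}^{L(t)}2^{-l}D^2(\pi_t,\alpha_t^l).\tag{4}$$

**Lemma 2 (Movement is charged only to the learner).** *For every sequence of policies, $|\chi_t|\le2\iota$ at each step, and*
$$V^{\pi_t}_{\chi_t}\ge\frac{p_t}2-\frac6K,\qquad\sum_{t=n+1}^TV^{\pi^*}_{\chi_t}\le JnH\iota .$$

### 3.3 First-order Method for the Anchored Problem

We first describe the updates as if rollouts could be requested freely. We then explain how each request is served safely. A *base block* is a level-0 block other than the first. Within a base block $I$, the anchor $\alpha_t^0$ is constant, and we denote it by $\alpha_I$.

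**Constraint Evaluation.** Level $l$ is refreshed before round $t$ whenever $t-1$ is a positive multiple of $2^ln$. A refresh draws $N=2^ln$ independent samples $(\tau_i,W_i)$:

- If $l<L(t)$, they are difference samples for $(\alpha_t^l,\alpha_t^{l+1})$.
- If $l=L(t)$, they are rollouts of $\alpha_t^l$, with $W_i=1$.

The level then stores
$$\widehat\Delta_l(y)=\frac1N\sum_iW_ic_y(\tau_i),\qquad\widehat\sigma_l^2=\frac1N\sum_iW_i^2 .$$
For a base block $I$ and any $t\in I$, put
$$\widehat g_I(y)=\sum_{l\le L(t)}\widehat\Delta_l(y)-u_y,\qquad e_I=\sum_{l\le L(t)}\Big(2^{1-l}\widehat\sigma_l^2+\frac{16(d+\iota)}n\Big).\tag{5}$$
The anchors used by a level do not change between its refreshes. Hence the targets of the estimates $\widehat\Delta_l$ telescope, and $\widehat g_I$ estimates $g^{\alpha_I}$.

**Dual Update.** At the start of $I$, draw $n$ rollouts of $\alpha_I$ and take an $\varepsilon$-cover of the costs under their empirical distribution. Partition $Y$ according to the nearest element of the cover, and according to which of $n$ equal subintervals of $[0,1]$ contains $u_y$. Let $Y_I$ consist of $\circ$ and one index from each nonempty cell. Then $\log|Y_I|\le d+\iota$.

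If $t$ is the $i$-th round of $I$, set
$$\Lambda_t(y)\ \propto\ \exp\Big(i\,\widehat g_I(y)+\sum_{j\in I,\ j<t}Z_j(y)\Big),\qquad y\in Y_I.\tag{6}$$
Here $Z_j(y)=W_jc_y(\tau_j)$, where $(\tau_j,W_j)$ is a fresh difference sample for $(\pi_j,\alpha_I)$ drawn at the end of round $j$.

**Primal Update.** After the subroutine announces $\pi_t$, show it the loss
$$\ell_t=\frac1{217\iota}\Big(\sum_{y\in Y_I}\Lambda_t(y)c_y-\frac\xi2r+108\chi_t\Big),\tag{7}$$
and give it $k$ rollouts of $\pi_t$. This loss is admissible, by Lemma 2 and because $\iota>2$.

**Safe Execution.** We have evaluated $\alpha_I$ but not $\pi_t$, and their values can differ by an amount of order $D(\pi_t,\alpha_I)$. This is too much, because the regularizer pays only for $D^2(\pi_t,\alpha_I)$. The next lemma closes the gap.

**Lemma 3 (Shadow policy).** *From any two policies $\pi$ and $\alpha$, one can construct, without knowing the MDP, a policy $b$ such that*
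$$\pi(\tau)\le4b(\tau)\ \text{ for all }\tau,\qquad\mathrm{TV}(\mathbb P^b,\mathbb P^\alpha)\le D^2(\pi,\alpha).$$

For $t\in I$, let $b_t$ be the shadow policy of $(\pi_t,\alpha_I)$. At the start of $I$, draw $n$ holdout rollouts $\tau_i'$ of $\alpha_I$. They are used only in the certificates
$$U_t=\sup_{y\in\bar Y}\widehat g_I(y)+e_I+2\widehat q_t+\frac{2\iota}n,\qquad\widehat q_t=\frac1n\sum_{i=1}^n\Big[1-\frac{b_t(\tau_i')}{\alpha_I(\tau'_i)}\Big]_+.\tag{8}$$

Every request above is for a mixture of policies $\pi_j$ that are already determined. To serve it, first draw the index $j$. If $j\le n$, play $\pi_{\rm sl}$. Otherwise, repeatedly play
$$\frac{\xi}{\xi+U_j}\,b_j+\frac{U_j}{\xi+U_j}\,\pi_{\rm sl}.\tag{9}$$
Whenever the component $b_j$ is drawn, accept its trajectory with probability $\pi_j(\tau)/(4b_j(\tau))$. Return the first accepted trajectory. The algorithm stops after $K$ episodes.

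*Remark 1 (Comparison with SI-PDPO).* Update (6) is an exponential reweighting of constraints, like that of Wang et al. [2026]. There are two main differences. The reference measure is rebuilt from data, which removes the need for continuity in $y$. The noise $Z_j$ has second moment at most $4p_j$, which permits a constant dual step size and a restart in every block.

### 3.4 Convergence Analysis

**Theorem 1 (Safety and regret of SI-APO).** *Let Assumptions 1 and 2 hold.*

*(a) For any subroutine, the run of SI-APO is safe with probability at least $1-\delta$.*

*(b) If Assumption 3 also holds, then*
$$\mathbb E\,\mathrm{Reg}\le\frac{C(k+\iota)}{\xi}\Big(\iota R+\iota^2\sqrt{dHK}\Big).\tag{10}$$

The proof is in Appendix A.3. For example, suppose $k=1$ and $R=\sqrt{d_0K}$. After
$$K=\widetilde O\Big(\frac{d_0+dH}{\xi^2\epsilon^2}\Big)$$
episodes, the uniform mixture of the played policies has expected reward gap at most $\epsilon$. It is exactly feasible with probability at least $1-\delta$.

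**Corollary 1 (Finite policy classes).** *Let Assumptions 1 and 2 hold. Let $\Pi$ consist of the mixtures of a finite class $\Pi_0$, and suppose a bound $\mathcal C\ge\int\max_{\pi\in\Pi_0}\pi(\tau)\,P(d\tau)$ is known. With exponential weights as the subroutine,*
$$\mathbb E\,\mathrm{Reg}=\widetilde O\Big(\xi^{-1}\sqrt{(H^2\mathcal C\log|\Pi_0|+dH)K}\Big).$$

A contextual bandit with arbitrary contexts and outcomes has $H=2$ and $\mathcal C\le A$, since the second action can be fixed. The regret is then $\widetilde O(\xi^{-1}\sqrt{(A\log|\Pi_0|+d)K})$. For constant $\xi$, both terms are necessary up to logarithmic factors, by Agarwal et al. [2012] and Theorem 2 below.

For NPG, consider positive Markov policies $\pi_\theta$ with scores $\psi_\theta=\nabla_\theta\log\pi_\theta$ and Fisher matrices $F_\theta=\mathbb E_{\pi_\theta}\sum_h\psi_\theta\psi_\theta^\top$. Write $A_f^\pi$ for the advantage function of a signal $f$, and $w_{f,\theta}=F_\theta^{-1}\nabla_\theta V_f^{\pi_\theta}$.

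**Corollary 2 (Sample-based NPG).** *Let Assumptions 1 and 2 hold, with $\Pi$ the class of all policies and $\pi_{\rm sl}$ Markov. Suppose that the scores are bounded by $\Gamma$ and $\beta$-Lipschitz, and that $F_\theta\succeq\mu_FI$. Suppose also that*
$$\Big|\mathbb E_{\pi^*}\sum_h\big(A_f^{\pi_\theta}-w_{f,\theta}^\top\psi_\theta\big)\Big|\le\varepsilon_{\rm b}$$
*for all $\theta$ and all $f$ among $r$, $c_y$, $\log(\pi_{\theta'}+\vartheta)$ and $\log(\pi_{\rm sl}+\vartheta)$. Let $\Psi_0=\mathrm{KL}(\mathbb P^{\pi^*}\|\mathbb P^{\pi_{\theta_0}})$, where $\theta_0$ is the initial parameter. With an NPG subroutine,*
$$\mathbb E\,\mathrm{Reg}=\widetilde O\Big(C_0\,\xi^{-1}\big(\sqrt{dK}+K\varepsilon_{\rm b}\big)\Big),$$
*where $C_0$ is polynomial in $H,\Gamma,\beta,1/\mu_F$ and $\Psi_0$.*

These are episodic versions of Assumptions 3 and 4 of Wang et al. [2026], with compatibility also required for the log-policy signals. Approximation error affects the reward but not the safety guarantee.

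## 4 The Over-Conservative Bias Is Unavoidable

Let $(B_y)_{y\in Y}$ be any family of measurable subsets of the state space. Take $H=1$, actions $a\in\{0,1\}$, a margin $\xi\le1/8$, and
$$r(s,a)=a,\qquad c_y(s,a)=\tfrac12\mathbf 1\{s\in B_y\}+2\xi a.\tag{11}$$
The policy $\pi_{\rm sl}$ always plays $0$. Without constraints, it is optimal to always play $1$. With constraints, the learner only has to find out how much slack the tightest constraint leaves.

**Theorem 2 (Lower bound).** *There are universal constants $c,v_0>0$ such that the following holds. Suppose $(B_y)$ has VC dimension at least $v\ge v_0$, and $K\ge256$. Then there are thresholds $u_y$ and a finite family of state distributions, all satisfying Assumption 2, with this property: any learner that is safe with probability at least $3/4$ on every member of the family has, on some member,*
$$\mathbb E\,\mathrm{Reg}\ge c\min\big\{K,\ \sqrt{vK}/\xi\big\}.$$

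The proof is in Appendix A.5. In (11), a mixture of the two constant policies is optimal among all policies. Corollary 1 therefore matches the lower bound up to logarithmic factors when the VC dimension equals $v$. If the VC dimension is infinite, the worst-case regret is linear.

*Remark 2 (Lipschitz costs).* The same bound holds with $Y=[0,1]^v$, states $s\in\{1,\dots,v\}$, costs $c_y(s,a)=y_s/2+2\xi a$ and Lipschitz thresholds. Thus, for a learner that must stay safe, smoothing the dual variable cannot remove the dependence on the index dimension.

## 5 Conclusion

A continuum of constraints can be enforced in every training episode, in an arbitrary state space, by wrapping an unconstrained no-regret learner. The additional regret is governed by the VC dimension of the costs, even when their Littlestone dimension is infinite. No safe learner avoids this term.

**Limitations.** First, the result is statistical. The dual support can be exponential in $d$, and the certificate (8) takes a supremum over $Y$. Second, the subroutine must tolerate adaptively chosen losses that include log-policy terms. Third, we do not know whether the factor $\sqrt H$ in (10) is necessary. Finally, safety refers to expected costs in each episode, where the expectation includes the choice of component in (9).

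## A Omitted Proofs

### A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Write $G=G(\pi)$. The mixture $(\xi\pi+G\pi_{\rm sl})/(\xi+G)$ is feasible and belongs to $\Pi$. Hence $V^*\ge\xi V_r^\pi/(\xi+G)$, which gives $\xi[V_r^\pi-V^*]_+\le G$. Therefore
$$\Phi(\pi)=G+\xi(V^*-V_r^\pi)+\xi[V_r^\pi-V^*]_+\le2G+\xi(V^*-V_r^\pi).\qquad\square$$

*Proof of Lemma 2.* All values of all $\phi_j$ lie in an interval of length $\log(1+1/\vartheta)\le\iota$. This gives $|\chi_t|\le2\iota$.

Fix a level $l$, and let $\bar\phi_I$ be the average of $\phi_j$ over a block $I$. The level-$l$ terms of $\chi_t$, summed over a level-$l$ block $I$ with predecessor $I'$, equal $n(\bar\phi_I-\bar\phi_{I'})$. Their sum over blocks telescopes and is at most $n\iota$ at every history and action. Summing over the $J$ levels and $H$ steps proves the bound for $\pi^*$.

For the remaining bound, let $\tilde\pi_j(a\mid\cdot)=(\pi_j(a\mid\cdot)+\vartheta)/(1+A\vartheta)$. A stepwise coupling gives $\mathrm{TV}(\mathbb P^{\tilde\pi_j},\mathbb P^{\pi_j})\le HA\vartheta=1/K$. Hence $D^2(\tilde\pi_j,\pi_j)\le2/K$, and
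$$V^{\pi_t}_{\phi_t-\phi_j}\ge\mathrm{KL}(\mathbb P^{\pi_t}\|\mathbb P^{\tilde\pi_j})-\frac1K\ge D^2(\pi_t,\tilde\pi_j)-\frac1K\ge\frac12D^2(\pi_t,\pi_j)-\frac3K .$$
Average over $j\in I_l(t)$, use the convexity of $D^2$, and sum with weights $2^{-l}$. $\square$

*Proof of Lemma 3.* We define $b$ step by step, keeping the ratio $\rho$ of the $\pi$-weight to the $b$-weight of the history at most $4$. Initially $\rho=1$. At a history of positive $b$-weight, set
$$b(a\mid\cdot)=\max\{\rho\,\pi(a\mid\cdot)/4,\ \zeta\,\alpha(a\mid\cdot)\},$$
where $\zeta\in[0,1]$ is the largest value for which these numbers sum to one. Such a value exists, because the sum is continuous in $\zeta$, at most one at $\zeta=0$, and at least one at $\zeta=1$. At histories of zero $b$-weight, set $b=\alpha$. By induction, $\pi(\tau)\le4b(\tau)$.

Let $E$ be the set of trajectories with $b(a_h\mid\cdot)>\alpha(a_h\mid\cdot)$ at some step, and let $x=\mathbb P^b(E)$. Outside $E$ we have $b(\tau)\le\alpha(\tau)$. It follows that
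$$\mathrm{TV}(\mathbb P^b,\mathbb P^\alpha)\le x,\qquad\mathbb P^\alpha(E)\le x .$$
Immediately after the first such step, the ratio $\rho$ equals $4$ exactly. Integrating over these stopped histories gives $\mathbb P^\pi(E)=4x$. By data processing,
$$D^2(\pi,\alpha)\ge\Big(\sqrt{\mathbb P^\pi(E)}-\sqrt{\mathbb P^\alpha(E)}\Big)^2\ge x.\qquad\square$$

### A.2 Estimation and the Dual Update

For the analysis, let the algorithm complete all $T$ rounds. This takes at least $K$ episodes and can only increase the regret.

By rejection sampling, the trajectory returned for a request of $\pi_j$ has law $\mathbb P^{\pi_j}$, conditionally on everything before the request. The returned trajectories therefore have the same joint law as if all requests were answered directly. In particular, given the history before the holdout sample of $I$ is drawn, that sample is independent of the policies $(b_t)_{t\in I}$.

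We use one standard inequality. If $X_1,\dots,X_N\in[0,M]$ are i.i.d. with average $\bar X$, then with probability at least $1-e^{-\iota}$,
$$\mathbb EX_1\le2\bar X+2M\iota/N.\tag{12}$$
It follows from $\mathbb Ee^{-X_1/M}\le e^{-\mathbb EX_1/(2M)}$ and Markov's inequality.

For a base block $I$, define the estimation error and the covering error by
$$\mathrm{err}_I=\sup_{y\in\bar Y}|\widehat g_I(y)-g^{\alpha_I}(y)|,$$
$$\kappa_I=\sup_{y\in\bar Y}\min_{y'\in Y_I}\big(\mathbb E_{\alpha_I}|c_y(\tau)-c_{y'}(\tau)|+|u_y-u_{y'}|\big).$$

**Lemma A.1 (Anchor evaluation).** *For every base block $I$ and every $t\in I$,*
$$\mathbb E\,\mathrm{err}_I\le24\,\mathbb Ep_t+\frac{2n}t+\frac{16Jd}n,\qquad\mathbb Ee_I\le48\,\mathbb Ep_t+\frac{4n}t+\frac{16J(d+\iota)}n .$$
*With probability at least $1-4Te^{-\iota}$, we have $\mathrm{err}_I\le e_I$ for all $I$.*

*Proof.* Condition on the history before a refresh of level $l$. Its $N=2^ln$ samples are then i.i.d. Put
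$$\sigma_l^2=\mathbb EW_1^2,\qquad X=\sup_y|\widehat\Delta_l(y)-\mathbb E\widehat\Delta_l(y)|,\qquad\lambda=\frac n{4N}.$$
Let $s_i$ be independent random signs. Symmetrization gives
$$\mathbb Ee^{\lambda NX}\le\mathbb E\exp\Big(2\lambda\sup_y\Big|\sum_is_iW_ic_y(\tau_i)\Big|\Big).$$
Given the samples, pass to an $\varepsilon$-cover of size at most $e^d$. This changes the exponent by at most $4\lambda N\varepsilon=n\varepsilon\le2d$. Summing over the cover and applying Hoeffding's lemma yields
$$\mathbb Ee^{\lambda NX}\le2e^{3d}\,\mathbb E\exp\Big(2\lambda^2\sum_iW_i^2\Big)\le\exp(4d+4\lambda^2N\sigma_l^2).$$
The last step uses $2\lambda^2W_i^2\le1/2$ and $e^x\le1+2x$ on $[0,1/2]$. Equivalently,
$$\mathbb E\exp\Big(\frac n4\big(X-2^{-l}\sigma_l^2\big)\Big)\le e^{4d}.$$

Jensen's inequality gives $\mathbb EX\le2^{-l}\sigma_l^2+16d/n$. Markov's inequality and (12), with $M=4$, give
$$X\le2^{1-l}\widehat\sigma_l^2+16(d+\iota)/n$$
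with probability at least $1-2e^{-\iota}$. There are at most $2T$ refreshes, and $\mathrm{err}_I$ is at most the sum of the current errors $X$ over the levels. This proves the last assertion.

For $l<L(t)$, Equation (3) and the triangle inequality give
$$\sigma_l^2\le4D^2(\alpha_t^l,\alpha_t^{l+1})\le8D^2(\pi_t,\alpha_t^l)+8D^2(\pi_t,\alpha_t^{l+1}).$$
At the top level, $\sigma_{L(t)}^2=1$ and $2^{-L(t)}\le2n/t$. Thus, on every sample path,
$$\sum_{l\le L(t)}2^{-l}\sigma_l^2\le24p_t+2n/t .$$
Both expectation bounds follow, since $\widehat\sigma_l^2$ is conditionally unbiased for $\sigma_l^2$. $\square$

**Lemma A.2 (Data-dependent cover).** *For every base block, $\mathbb E\kappa_I\le41d/n$.*

*Proof.* Condition on $\alpha_I$. Let $\tau_1,\dots,\tau_n$ be the rollouts that define $Y_I$, and let $\mathcal F$ be the class of functions $|c_y(\tau)-c_{y'}(\tau)|$ with $y,y'\in Y$. Put
$$X=\sup_{f\in\mathcal F}\sum_i\big(\mathbb E_{\alpha_I}f-3f(\tau_i)\big).$$
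Write $f_i=f(\tau_i)$, and let $f_i'$ be the values of $f$ on an independent ghost sample. We have $f_i'-3f_i=2(f_i'-f_i)-(f_i+f_i')$. Jensen's inequality and random swapping of the pairs give
$$\mathbb Ee^{X/2}\le\mathbb E\sup_{f\in\mathcal F}\exp\sum_i\Big(s_i(f_i'-f_i)-\frac{f_i+f_i'}2\Big).$$
For fixed $f$ and fixed samples, the expectation over the signs is at most one, because $(f_i'-f_i)^2\le f_i+f_i'$.

On the double sample, $\mathcal F$ has a $2\varepsilon$-cover of size at most $e^{2d}$. Passing to it changes the exponent by at most $\frac32\cdot2n\cdot2\varepsilon\le12d$. Hence $\mathbb Ee^{X/2}\le e^{14d}$, and $\mathbb EX\le28d$.

Each $y\in Y$ has a representative in $Y_I$ at empirical distance at most $2\varepsilon$, with threshold within $1/n$. Therefore $\kappa_I\le X/n+6\varepsilon+1/n$, and the claim follows from $n\varepsilon\le2d$. $\square$

**Lemma A.3 (The multiplier detects the violation of each block).** *For every base block $I$,*
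$$n\,\mathbb EG(\pi_I)\le\mathbb E\sum_{t\in I}\Big(\langle\Lambda_t,g^{\pi_t}\rangle+53p_t+\frac{4n}t\Big)+CJ(d+\iota).$$

*Proof.* Let $\mathbb E_t$ denote conditioning on everything before the difference sample of round $t$. By (3),
$$\mathbb E_tZ_t=g^{\pi_t}-g^{\alpha_I},\qquad\mathbb E_tW_t^2\le4p_t .$$

Let $\Theta_t=\sum_{j\in I,\,j<t}(\widehat g_I+Z_j)$, so that $\Lambda_t\propto e^{\Theta_t+\widehat g_I}$. Then
$$\log\frac{\sum_ye^{\Theta_{t+1}(y)}}{\sum_ye^{\Theta_t(y)}}=\log\langle\Lambda_t,e^{Z_t}\rangle-\log\langle\Lambda_t,e^{-\widehat g_I}\rangle\le\langle\Lambda_t,Z_t+\widehat g_I\rangle+\frac{W_t^2}8 .$$
We used Jensen's inequality for the second logarithm. For the first we used Hoeffding's lemma, since $Z_t(y)$ lies between $0$ and $W_t$. Summing over the block gives
$$\max_{y\in Y_I}\sum_{t\in I}(\widehat g_I+Z_t)(y)\le d+\iota+\sum_{t\in I}\Big(\langle\Lambda_t,\widehat g_I+Z_t\rangle+\frac{W_t^2}8\Big).\tag{13}$$

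Since $e^x\le1+x+x^2$ for $|x|\le1$, each $y\in Y_I$ satisfies
$$\mathbb E_t\exp\Big(\tfrac12\big(\mathbb E_tZ_t(y)-Z_t(y)\big)-p_t\Big)\le1 .$$
The set $Y_I$ is fixed before the rounds of the block. Multiplying over $t$, summing over $y$ and applying Jensen's inequality gives
$$\mathbb E\max_{y\in Y_I}\sum_{t\in I}(\mathbb E_tZ_t-Z_t)(y)\le2(d+\iota)+2\,\mathbb E\sum_{t\in I}p_t.\tag{14}$$

Now $ng^{\pi_I}=ng^{\alpha_I}+\sum_{t\in I}\mathbb E_tZ_t$. Combining (13) and (14), and replacing $\widehat g_I$ by $g^{\alpha_I}$ on both sides, we obtain
$$n\,\mathbb E\max_{y\in Y_I}g^{\pi_I}(y)\le\mathbb E\sum_{t\in I}\Big(\langle\Lambda_t,g^{\pi_t}\rangle+\frac52p_t\Big)+2n\,\mathbb E\,\mathrm{err}_I+3(d+\iota).$$

Finally, (2) and the convexity of $D^2$ transfer the cover from $\alpha_I$ to $\pi_I$:
$$G(\pi_I)\le\max_{y\in Y_I}g^{\pi_I}(y)+2\kappa_I+\frac2n\sum_{t\in I}p_t .$$
Apply Lemma A.2, and Lemma A.1 summed over $t\in I$. The total coefficient of $p_t$ is $\frac52+48+2\le53$. $\square$

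### A.3 Proof of Theorem 1

**Safety.** For $t\in I$, let
$$q_t=\mathrm{TV}(\mathbb P^{b_t},\mathbb P^{\alpha_I})=\mathbb E_{\alpha_I}[1-b_t(\tau)/\alpha_I(\tau)]_+ .$$
The holdout sample is conditionally independent of $b_t$. By (12), $q_t\le2\widehat q_t+2\iota/n$ with probability at least $1-e^{-\iota}$.

Together with Lemma A.1, this shows that with probability at least $1-5Te^{-\iota}\ge1-\delta$,
$$g^{b_t}(y)\le g^{\alpha_I}(y)+q_t\le U_t\qquad\text{for all }t>n,\ y\in Y .$$
On this event, every constraint value of the mixture (9) is at most $(\xi U_j-U_j\xi)/(\xi+U_j)=0$. The only other policy played is $\pi_{\rm sl}$. This proves (a).

**Primal and dual updates.** Apply Assumption 3 to the losses (7). Since $\langle\Lambda_t,g^{\pi^*}\rangle\le0$, Lemma 2 gives
$$\mathbb E\sum_{t>n}\Big(\langle\Lambda_t,g^{\pi_t}\rangle+\frac\xi2(V^*-V_r^{\pi_t})+54p_t\Big)\le217\iota R+108JnH\iota+1296 .$$
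Add Lemma A.3 over all base blocks, and apply Lemma 1 to each $\pi_I\in\Pi$. The term $54p_t$ absorbs $53p_t$, and we obtain
$$\mathbb E\Big[\frac n2\sum_I\Phi(\pi_I)+\sum_{t>n}p_t\Big]\le C\Big(\iota R+JnH\iota+\frac{J(d+\iota)T}n\Big)\le C\big(\iota R+\iota^2\sqrt{dHK}\big).\tag{15}$$
The first level-0 block has $\Phi(\pi_I)\le1$, so it can be included in the sum.

**Cost of one request.** By convexity, the regret of an episode that plays (9) is at most the expected regret of the component drawn. A rollout of $b_j$ is accepted with probability exactly $1/4$. In expectation, a request for $\pi_j$ with $j$ in a base block $I$ therefore draws $b_j$ four times and $\pi_{\rm sl}$ a total of $4U_j/\xi$ times. Its conditional expected regret is at most
$$X_j=4\Big([V^*-V_r^{\alpha_I}]_++q_j+\frac{U_j}\xi\Big).$$
Lemma 3 gives $q_j\le p_j$, and the independence of the holdout sample gives $\mathbb E\widehat q_j=\mathbb Eq_j$. Moreover, $\sup_y\widehat g_I(y)\le G(\alpha_I)+\mathrm{err}_I$. By Lemma A.1,
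$$\mathbb EX_j\le\frac C\xi\Big(\mathbb E\Phi(\alpha_I)+\mathbb Ep_j+\frac nj+\frac{J(d+\iota)}n\Big).\tag{16}$$
For $j\le n$, a request costs at most $X_j=1$.

**Number of requests.** In expectation, the index $j$ is requested:

- at most $k+\frac12$ times in its own round;
- at most $\frac52$ times for the dual, cover and holdout samples of the next base block;
- at most $\frac32$ times per level for the refreshes.

For the last item, a block that contains $j$ is used in at most one refresh of its own level, which contributes at most $1$. It is used in at most two refreshes of the level below, each contributing $\frac14$.

The quantity $X_j$ is determined before any of these requests. The indices are drawn with fixed probabilities, independently of the past. Hence
$$\mathbb E\,\mathrm{Reg}\le(k+3+2J)\sum_{j=1}^T\mathbb EX_j .$$
The anchor $\alpha_I$ is the mixture over the level-0 block preceding $I$. Summing (16) over $j$ and using (15) proves (10). $\square$

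### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* We use the Exp4 argument of Auer et al. [2002], with $k=1$. Let $x_t$ be the exponential weights on $\Pi_0$, and let $\pi_t=\sum_\pi x_t(\pi)\pi$. From a rollout $\tau$ of $\pi_t$, form
$$\widehat\ell_t(\pi)=\frac{\pi(\tau)}{\pi_t(\tau)}\big(\ell_t(\tau)+H\big).$$
This estimate is nonnegative and conditionally unbiased for $V^\pi_{\ell_t}+H$. Moreover,
$$\mathbb E\sum_\pi x_t(\pi)\widehat\ell_t(\pi)^2\le4H^2\,\mathbb E\int\frac{\sum_\pi x_t(\pi)\pi(\tau)^2}{\pi_t(\tau)}P(d\tau)\le4H^2\mathcal C .$$
The standard bound for exponential weights with step size $\eta$ and nonnegative losses gives $R\le\eta^{-1}\log|\Pi_0|+4\eta H^2\mathcal CK$. Optimizing $\eta$ yields $R\le4H\sqrt{\mathcal CK\log|\Pi_0|}$. Now apply Theorem 1. $\square$

*Proof of Corollary 2.* We combine the NPG regret argument of Agarwal et al. [2021] with the matrix resampling of Neu and Olkhovskaya [2020]. Put $M=H\Gamma^2$ and $k=\lceil(M/\mu_F)\log(2K)\rceil$.

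In round $t$, one rollout gives the unbiased gradient estimate $\widehat\nabla=\ell_t(\tau)\sum_h\psi_{\theta_t}$, whose norm is at most $H^2\Gamma$. The other $k-1$ rollouts give independent unbiased estimates $0\preceq\widehat F_j\preceq MI$ of $F_{\theta_t}$. Set
$$\widehat w_t=\frac1M\sum_{i=0}^{k-1}\prod_{j=1}^i\Big(I-\frac{\widehat F_j}M\Big)\widehat\nabla,\qquad\theta_{t+1}=\theta_t-\eta\widehat w_t .$$
Then $\|\widehat w_t\|\le W_0:=kH/\Gamma$. The conditional mean of $\widehat w_t$ is $(I-(I-F_{\theta_t}/M)^k)w_{\ell_t,\theta_t}$, which is within $H^2\Gamma/(2K\mu_F)$ of $w_{\ell_t,\theta_t}$.

Let $\Psi_t=\mathrm{KL}(\mathbb P^{\pi^*}\|\mathbb P^{\pi_t})$. Since the scores are $\beta$-Lipschitz,
$$\Psi_{t+1}-\Psi_t\le\eta\,\mathbb E_{\pi^*}\sum_h\psi_{\theta_t}^\top\widehat w_t+\tfrac12H\beta\eta^2W_0^2 .$$
By linearity, the compatibility bound holds for every admissible loss. The performance difference identity gives $\mathbb E_{\pi^*}\sum_hA^{\pi_t}_{\ell_t}=V^{\pi^*}_{\ell_t}-V^{\pi_t}_{\ell_t}$. Summing over at most $2K$ rounds,
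$$R\le\frac{\Psi_0}\eta+\eta KH\beta W_0^2+2K\varepsilon_{\rm b}+\frac{H^3\Gamma^2}{\mu_F}.$$
Take $\eta=K^{-1/2}$ and apply Theorem 1. $\square$

### A.5 Proof of Theorem 2

The proof splits a code at random into two halves that cannot be told apart, as in soft-covering arguments [Wyner, 1975]. Only one half is constrained.

**The distributions.** Let $m=\lfloor v/2\rfloor$, and label $2m$ shattered states by $(i,b)\in\{1,\dots,m\}\times\{\pm1\}$. Put
$$\epsilon=\min\Big\{8\xi,\ \frac14\sqrt{m/K}\Big\},\qquad\mu_w(i,b)=\frac{1+\epsilon bw_i}{2m}\quad\text{for }w\in\{\pm1\}^m .$$
Take a maximal set of sign vectors whose pairwise inner products are at most $m/2$. By Hoeffding's inequality, it has at least $e^{m/8}$ elements. Form $M=\lfloor e^{m/8}/2\rfloor$ disjoint pairs from this set. In each pair, assign one vector to $\mathcal W_+$ and the other to $\mathcal W_-$, uniformly and independently. Let $Q_\pm$ be the average of $\mu_w^{\otimes K}$ over $w\in\mathcal W_\pm$.

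Relative to the uniform law, the density of $\mu_w^{\otimes K}$ has squared $L^2$ norm $(1+\epsilon^2)^K\le e^{m/16}$. The cross terms between different pairs vanish in expectation, so
$$\mathbb E\|Q_+-Q_-\|_1^2\le2e^{m/16}/M .$$
For $v_0$ large enough, we can therefore fix an assignment with $\mathrm{TV}(Q_+,Q_-)\le1/8$.

**The thresholds.** For each $w\in\mathcal W_+$, choose an index $y(w)$ whose set meets the shattered states exactly in $\{(i,w_i):i\le m\}$. Set
$$u_{y(w)}=\frac14+\frac\epsilon4+\xi,$$
and set $u_y=1$ for all other indices. Those other constraints are never violated.

Under $\mu_{w'}$, a policy that plays action $1$ with overall probability $z$ has reward $z$ and
$$g^\pi(y(w))=\frac\epsilon4\Big(\frac{\langle w,w'\rangle}m-1\Big)+2\xi z-\xi .$$
Thus $\pi_{\rm sl}$ always has margin at least $\xi$. If $w'\in\mathcal W_+$, feasibility forces $z\le\frac12$. If $w'\in\mathcal W_-$, then $z=\frac12+\frac{\epsilon}{16\xi}\le1$ is feasible.

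**Indistinguishability.** Let $a_i$ be the action in episode $i$, and let $z_i$ be the reward value of the policy played. By Chebyshev's inequality for martingales, $|\sum_i(a_i-z_i)|\le2\sqrt K$ with probability at least $15/16$ in every environment.

Consider the event
$$E=\Big\{\sum_ia_i\le K/2+2\sqrt K\Big\}.$$
By safety, $E$ has probability at least $11/16$ for each $w'\in\mathcal W_+$. The actions are a randomized function of the states. Hence $E$ has probability at least $9/16$ on average over $\mathcal W_-$.

For some $w'\in\mathcal W_-$, we therefore have $\sum_iz_i\le K/2+4\sqrt K$ with probability at least $1/2$. On that event,
$$\mathrm{Reg}\ge\frac{K\epsilon}{16\xi}-4\sqrt K=\min\Big\{\frac K2,\frac{\sqrt{mK}}{64\xi}\Big\}-4\sqrt K .$$
The minimum is at least $8\sqrt K$ when $K\ge256$, $m\ge4096$ and $\xi\le1/8$. This proves the theorem. $\square$

For Remark 2, let $y(w)$ be the indicator vector of $\{(i,w_i):i\le m\}$, and extend the thresholds by
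$$u_y=\min\Big\{1,\ \min_{w\in\mathcal W_+}\big(u_{y(w)}+\|y-y(w)\|_\infty\big)\Big\}.$$
These thresholds are $1$-Lipschitz. Since the costs are $\frac12$-Lipschitz, every added constraint is either vacuous or implied by the constraint at some $y(w)$. The margin of $\pi_{\rm sl}$ remains at least $\xi$, so the same proof applies.
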